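# SHORT CONVERGENCE PROOFS AND A CORRECTION FOR AN INTERIOR-POINT PIECEWISE LINEAR PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the interior-point piecewise linear penalty method in Chen and Goldfarb's 2007 preprint. Their global convergence theorem assumes bounded primal iterates and Hessian approximations, and has three parts. We prove the first two as stated. The third is false as printed: we give a two-variable problem on which the iterates accumulate only at two nonstationary points. We prove the third part with no added assumption after changing one reference value in the line search to the value used in the original proof. For the unchanged rule, we prove it whenever the largest break point of the piecewise linear penalty function (PLPF) does not tend to infinity. We also give, for both rules, a short proof of their local quadratic convergence theorem, under its nondegeneracy assumptions and with an eventually constant penalty parameter.

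**Key words.** nonlinear programming, interior-point method, exact penalty function, filter, global convergence, quadratic convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction

Our subject is the method of Chen and Goldfarb [2] for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\ \ x\ge0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. The main result of [2] is the global convergence theorem, Theorem 3.9. Its part (iii) cannot be proved at its printed strength, because it is false. We prove a corrected theorem and show that a correction is needed. All references to [2] are to the preprint of July 17, 2007. We have not seen the later journal version and make no claim about it.

### 1.1. Interior-point $\ell_2$-penalty methods

For $\mu>0$, the barrier problem is to minimize $\varphi(x)=f(x)-\mu\sum_i\ln x_i$ subject to $c(x)=0$. Write $z=(x,\lambda,y)$, $X=\operatorname{diag}(x)$, $\Lambda=\operatorname{diag}(\lambda)$, $e=(1,\dots,1)^\top$ and $\mathcal L(z)=f(x)-x^\top\lambda+c(x)^\top y$. The first-order conditions are

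$$\mathcal R_\mu(z):=\big(\nabla_x\mathcal L(z),\ X\lambda-\mu e,\ c(x)\big)=0. \tag{1.2}$$

The earlier method [1] takes regularized Newton steps for (1.2) and searches along them with the merit function $\Phi_\gamma=\varphi+\gamma\|c\|$, where $\|\cdot\|$ is the Euclidean norm. It can fail at points $x\ge0$ where

$$\nabla c(x)v\ge0,\qquad X\nabla c(x)v=0\qquad\text{for some }v\ne0. \tag{1.3}$$

We call such a point *degenerate* if $c(x)=0$. It is then a Fritz John point of (1.1) violating the Mangasarian–Fromovitz constraint qualification. We call it *infeasible stationary* if (1.3) holds with $v=c(x)\neq0$. It is then an infeasible KKT point of $\min_{x\ge0}\|c(x)\|^2$.

### 1.2. The PLPF

The method of [2] also accepts points that improve a PLPF. This device is due to Gomes [7] and is related to the filter of Fletcher and Leyffer [5]. The only analysis of the combined method known to us is that of [2]. We shorten it in three places.

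- One inequality, (3.1), describes the PLPF test. It replaces the break point calculations of [2, Lemma 3.2] and the area argument of [2, Lemma 3.5].
- One uniform bound, (3.2), describes the Armijo test. It replaces the case analysis of limits of directional derivatives in [2, Lemma 3.7].
- One Taylor expansion of a Lagrangian replaces the estimates (5.19)–(5.39) of [2].

The link between PLPF and filter acceptance is noted in [2, Section 1.2], and the compactness argument that we apply to (3.1) is familiar from filter methods; see, e.g., [8]. Expanding the Lagrangian is a standard way to treat second-order corrections; see, e.g., [9]. Theorem 3.1, the count in Lemma 3.2, Lemma 3.4 and the Newton estimates in Section 5 condense arguments of [2]. Lemma 3.3 is quoted in [2] from [1], and we prove it here. No result of [1] or [2] is assumed.

### 1.3. Structure of the paper

Section 2 states the method, and Section 3 proves global convergence. Section 4 contains the counterexample. Section 5 treats local convergence.

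## 2. Solving the barrier problem

We restate Algorithm 2.1 of [2], omitting the iteration index where possible. The parameters satisfy

$$\tau,\beta,\vartheta,\alpha^{\min}\in(0,1),\quad \sigma\in(0,\tfrac12),\quad \eta,\chi,\varrho>1,\quad 0<\zeta<1-1/\eta,\quad 0<\kappa_1<1<\kappa_2,$$

and $\nu,\kappa,\theta^{\min},\delta^{\min},\delta^{\max}>0$.

### 2.1. Computing step directions

At an iterate with $x,\lambda>0$, put $g=\nabla\varphi(x)$, $c=c(x)$, $A=\nabla c(x)\in\mathbb R^{n\times m}$, $\delta=\|c\|/\gamma$ and

$$W=H+X^{-1}\Lambda,\qquad M=\begin{bmatrix}W&A\\A^\top&-\delta I\end{bmatrix},\qquad \bar H=\begin{cases}W+AA^\top/\delta,&c\ne0,\\ W,&c=0.\end{cases}$$

Here $H$ is $\nabla^2_{xx}\mathcal L(z)$, modified only if necessary to achieve

$$h^\top\bar Hh\ge\nu\|h\|^2\quad\text{for all $h$ if $c\ne0$, and for all $h\in\ker A^\top$ if $c=0$}. \tag{2.1}$$

Two directions, with multiplier estimates, are given by

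$$M\begin{bmatrix}\bar d\\ \bar w\end{bmatrix}=-\begin{bmatrix}g\\c\end{bmatrix},\qquad M\begin{bmatrix}\tilde d\\ \tilde w\end{bmatrix}=-\begin{bmatrix}g\\c+\delta y\end{bmatrix}. \tag{2.2}$$

In the notation of [2], $\bar d=\triangle\bar x$ and $\bar w=y+\triangle\bar y$, and likewise with tildes. The method selects $(d,w)=(\tilde d,\tilde w)$ if

$$\|\tilde d-\bar d\|\le\|\tilde d\|^\vartheta,\qquad \|\tilde w-y\|\le\delta^{\max},\qquad \Phi_\gamma'(x;\tilde d)\le-\zeta\tilde d^\top\bar H\tilde d, \tag{2.3}$$

and $(d,w)=(\bar d,\bar w)$ otherwise. The second block rows of (2.2) read

$$A^\top\bar d=-c+\delta\bar w,\qquad A^\top\tilde d=-c+\delta(\tilde w-y). \tag{2.4}$$

If $c\ne0$, eliminating $\bar w$ gives $\bar H\bar d=-g-Ac/\delta=-\nabla\Phi_\gamma(x)$. If $c=0$, both directions lie in $\ker A^\top$, and $\Phi_\gamma'(x;\bar d)=g^\top\bar d=-\bar d^\top W\bar d$. Hence (2.1) and (2.3) give, in every case,

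$$D:=\Phi_\gamma'(x;d)\le-\zeta\nu\|d\|^2. \tag{2.5}$$

### 2.2. Computing step sizes

Let $\theta(x)=\|c(x)\|_p$ for a fixed $p\ge1$. The set $S_k$ of *stored points* consists of $x^0$ and the points accepted by the PLPF test before iteration $k$. The PLPF is

$$P_k(\rho)=\min_{\xi\in S_k}\{\varphi(\xi)+\rho\theta(\xi)\},\qquad\rho\ge0.$$

Its *break points* are $0$ and its kinks, and $\rho_k^{\max}$ denotes the largest. Discarding redundant lines, as [2] does, leaves $P_k$ unchanged.

For a trial point $x^+$ with step size $\alpha$, put

$$s=\sigma\max\{\alpha,\alpha^{\min}\},\qquad s_0=\sigma\alpha^{\min},\qquad\omega=\max\{d^\top Wd,\ \kappa\|d\|^2\}.$$

The point passes the *PLPF test* if it satisfies the safeguard

$$\theta(x)>\theta^{\min}\quad\text{or}\quad\varphi(x^+)\le r_k-s_0\omega, \tag{2.6}$$

together with at least one of

$$\varphi(x^+)+\rho\theta(x^+)\le P_k(\rho)-s\big(\omega+\rho\theta(x)\big)\quad\text{for some break point }\rho, \tag{2.7}$$

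$$\theta(x^+)\le\min_{S_k}\theta-s\,\theta(x). \tag{2.8}$$

It passes the *Armijo test* if $\Phi_\gamma(x^+)\le\Phi_\gamma(x)+\sigma\alpha D$.

The reference value in (2.6) starts at $r_0=\varphi(x^0)$. It changes only by a *reset*, $r_{k+1}=\varphi(x^{k+1})$, at an iteration that stores $x^{k+1}$. We consider two rules.

- **Rule P (printed).** Reset if the pair $(\theta,\varphi)$ is lexicographically smaller at $x^{k+1}$ than at every point of $S_k$. Then $r_k$ is the intercept of the last piece of $P_k$, which is $\varphi_\mu^{k,N_k}$ in [2, (2.11), (2.19)].
- **Rule L (latest).** Reset whenever a point is stored.

### 2.3. Second-order corrections

Let $\bar\alpha$ be the largest $\alpha\in(0,1]$ with $x+\alpha d\ge(1-\tau)x$. When (2.3) holds, the corrected step $\hat d$ is defined by

$$M\begin{bmatrix}\hat d-d\\ \hat w-w\end{bmatrix}=-\begin{bmatrix}0\\c(x+\bar\alpha d)-c-\bar\alpha A^\top d\end{bmatrix}. \tag{2.9}$$

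Its step size $\hat\alpha$ is defined like $\bar\alpha$, with $\hat d$ in place of $d$.

### 2.4. Inner algorithm

For a direction $h$, write $\lambda[h]=\mu X^{-1}e-X^{-1}\Lambda h$.

**Algorithm 2.1.** Given $x^0,\lambda^0>0$, $y^0$ and $\gamma_0,\pi_0>0$, repeat the following for $k=0,1,\dots$.

*Step 1. Directions.* Stop if $M$ is singular. Otherwise compute $(d,w)$.

*Step 2. Line search.* Try, in order, $x+\bar\alpha d$, then $x+\hat\alpha\hat d$ if (2.3) holds, then $x+\beta^j\bar\alpha d$ for $j=1,2,\dots$. Let $x^{k+1}$ be the first point to pass either test. If it passes the PLPF test, store it and apply the chosen rule.

*Step 3. Multipliers.* Set $y^{k+1}=y+\alpha_y(w-y)$, where $\alpha_y\in(0,1]$, and $\alpha_y=1$ if $\|d\|\le\delta^{\min}$. Set
$$\lambda^{k+1}=\min\{\lambda+\alpha_\lambda(\lambda[d]-\lambda),\ \varrho\mu X_{k+1}^{-1}e\},$$
where $\alpha_\lambda$ is the largest number in $(0,1]$ that keeps the first argument at least $\min\{(1-\tau)\lambda,(\mu/\varrho)X_{k+1}^{-1}e\}$.

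*Step 4. Penalty parameter.* If
$$\|\bar d\|\le\pi_k,\qquad\kappa_1\mu e\le X\lambda[\bar d]\le\kappa_2\mu e,\qquad\gamma_k<\eta\|\bar w\|, \tag{2.10}$$
choose $\gamma_{k+1}\ge\chi\gamma_k$ and set $\pi_{k+1}=\pi_k/\chi$. Otherwise keep both values.

The line search is finite by (2.5). About the update of $\lambda$ we use only that $0<X_{k+1}\lambda^{k+1}\le\varrho\mu e$ and that

$$(\mu/\varrho)e\le X_{k+1}\lambda[d]\le\varrho\mu e\quad\Longrightarrow\quad\lambda^{k+1}=\lambda[d]. \tag{2.11}$$

*Remark 2.1.* Steps 1 and 2.6 in [2] end the run when $\|\mathcal R_\mu\|\le\epsilon_\mu$ at the iterate or at an interior full step $(x+\tilde d,\lambda[\tilde d],\tilde w)$. The convergence theorems concern infinite runs, so we omit these tests. We read Step 3.4.1 of [2] as the proofs there do: a correction is tried only when $\tilde d$ is selected. Neither convention affects the counterexample.

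## 3. Global convergence of Algorithm 2.1

Throughout this section the run is infinite, either rule is used, and the assumption of [2] holds.

**Assumption A.** *The sequences $\{x^k\}$ and $\{H_k\}$ are bounded.*

Either $\gamma_k\to\infty$ and $\pi_k\to0$, or both sequences are eventually constant. In the second case, let $\gamma$ be the final value of $\gamma_k$ and put $\Phi=\Phi_\gamma$. By Assumption A, $\varphi(x^k)$ and $\Phi(x^k)$ are bounded below.

**Theorem 3.1.** *If $\gamma_k\to\infty$, then $\{x^k\}$ has an accumulation point that is degenerate or infeasible stationary.*

*Proof.* Along the iterations satisfying (2.10), $\bar d^k\to0$ and $\|\bar w^k\|\to\infty$. Pass to a subsequence of them with $x^k\to x^*$ and $\bar w^k/\|\bar w^k\|\to v\neq0$. The first block row of (2.2) says

$$\lambda[\bar d^k]=\nabla f(x^k)+H_k\bar d^k+A_k\bar w^k,$$

so $\lambda[\bar d^k]/\|\bar w^k\|\to\nabla c(x^*)v$. By (2.10), $\lambda[\bar d^k]$ is positive and $X_k\lambda[\bar d^k]$ is bounded. This gives (1.3) at $x^*$. Finally, $\delta_k\bar w^k\to c(x^*)$ by (2.4). So if $c(x^*)\ne0$, then $v=c(x^*)/\|c(x^*)\|$. □

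Let $\mathcal K$ be the set of iterations that store a point. For $k\in\mathcal K$, put $t_k=1$ if (2.8) holds, and otherwise $t_k=\rho/(1+\rho)$ with $\rho$ from (2.7). By the definition of $P_k$, every $\xi\in S_k$ satisfies

$$s_0\big[(1-t_k)\omega_k+t_k\theta(x^k)\big]\le(1-t_k)\big[\varphi(\xi)-\varphi(x^{k+1})\big]+t_k\big[\theta(\xi)-\theta(x^{k+1})\big]. \tag{3.1}$$

**Lemma 3.2.** *If $\{\gamma_k\}$ is bounded, then $\{x^k\}$ lies in a compact subset of the open positive orthant, and $\{\lambda^k\}$ and $\{M_k\}$ are bounded.*

*Proof.* Call $k\in\mathcal K$ a *record* if $\varphi(x^{k+1})>\max_{S_k}\varphi$. At a record, $\varphi(x^{k+1})>r_k$, so (2.6) forces $\theta(x^k)>\theta^{\min}$. The first bracket on the right of (3.1) is negative for all $\xi\in S_k$. Hence $t_k>0$ and

$$\theta(x^{k+1})\le\min_{S_k}\theta-s_0\theta^{\min}.$$

Since $\min_{S_k}\theta$ is nonnegative and nonincreasing, there are finitely many records. Thus $\varphi$, and with it $\Phi$, is bounded above on the stored points.

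Once $\gamma_k=\gamma$, iterations outside $\mathcal K$ do not increase $\Phi$. So $\Phi(x^k)$ is bounded above, and the barrier term keeps the bounded sequence $\{x^k\}$ away from the boundary. The remaining claims follow from $0<X_k\lambda^k\le\varrho\mu e$ for $k\ge1$. □

**Lemma 3.3.** *If $\{\gamma_k\}$ is bounded and $\{M_k^{-1}\}$ is unbounded, then $\{x^k\}$ has a degenerate accumulation point.*

*Proof.* By Lemma 3.2, there is a subsequence with $x^k\to x^*$ and $M_k\to M_*$, where $M_*$ is singular. Let $(h,v)\neq0$ be a null vector of $M_*$.

If $c(x^*)\ne0$, then $v=A_*^\top h/\delta_*$ and $(W_*+A_*A_*^\top/\delta_*)h=0$. The limit of (2.1) gives $h=0$, hence $v=0$, a contradiction. So $c(x^*)=0$ and $A_*^\top h=0$.

Suppose $A_*$ has full column rank. Then the orthogonal projections of $h$ onto $\ker A_k^\top$ converge to $h$. Applying (2.1) to them gives $\nu\|h\|^2\le h^\top W_*h=-h^\top A_*v=0$. Thus $h=0$, $A_*v=0$ and $v=0$, again a contradiction. So $A_*$ has a nonzero null vector, which satisfies (1.3). □

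**Lemma 3.4.** *If $\{\gamma_k\}$ and $\{M_k^{-1}\}$ are bounded and $\liminf\|d^k\|=0$, then an accumulation point of $\{z^k\}$ solves (1.2).*

*Proof.* Pass to a subsequence with $d^k\to0$, $x^k\to x^*>0$ and $M_k\to M_*$. The matrix $M_*$ is nonsingular. By (2.3), $\bar d^k\to0$, so the first two conditions in (2.10) eventually hold. The third must then fail, that is, $\|\bar w^k\|\le\gamma/\eta$. By (2.4),

$$(1-1/\eta)\|c(x^k)\|\le\|A_k^\top\bar d^k\|\to0.$$

So $c(x^*)=0$, the last diagonal block of $M_*$ vanishes, and $A_*$ has full column rank. From $A_kw^k=-g_k-W_kd^k$ we obtain $w^k\to y^*$, where $\nabla\varphi(x^*)+A_*y^*=0$.

By (2.9), any corrected steps also tend to zero, so $x^{k+1}\to x^*$. Moreover $\lambda[d^k]\to\lambda^*:=\mu X_*^{-1}e$. By Step 3 and (2.11), eventually $y^{k+1}=w^k$ and $\lambda^{k+1}=\lambda[d^k]$. Hence $z^{k+1}\to(x^*,\lambda^*,y^*)$, which solves (1.2). □

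**Lemma 3.5.** *If $\{\gamma_k\}$ and $\{M_k^{-1}\}$ are bounded and $\|d^k\|\ge\varepsilon>0$ for all large $k$, then $\mathcal K$ is infinite.*

*Proof.* All bounds below are uniform over large $k$. The pair $(\bar d,\bar w)$ is bounded by (2.2). So is $d$, because $\|d\|\le\|\bar d\|+\|d\|^\vartheta$, and so is $\hat d$, by (2.9). By Lemma 3.2, $\bar\alpha$ and $\hat\alpha$ are bounded away from zero, and the segments $[x,x+\bar\alpha d]$ lie in one compact subset of the open orthant.

By (2.3) and (2.4), $\|A^\top d\|\le L\|c\|$ for a constant $L$. If $c\ne0$, the arithmetic–geometric mean inequality gives

$$\|c+\alpha A^\top d\|\le\frac{\|c\|^2+\|c+\alpha A^\top d\|^2}{2\|c\|}\le\|c\|+\alpha\frac{c^\top A^\top d}{\|c\|}+\frac{\alpha^2L^2\|c\|}2.$$

If $c=0$, then $c+\alpha A^\top d=0$. In both cases, Taylor's theorem for $\varphi$ and $c$ yields a constant $C>0$ with

$$\Phi(x+\alpha d)\le\Phi(x)+\alpha D+C\alpha^2,\qquad0\le\alpha\le\bar\alpha. \tag{3.2}$$

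Since $D\le-\zeta\nu\varepsilon^2$, the Armijo test holds for $\alpha\le\min\{\bar\alpha,(1-\sigma)\zeta\nu\varepsilon^2/C\}$. The accepted step sizes are therefore bounded away from zero, and every late iteration outside $\mathcal K$ lowers $\Phi$ by at least a fixed positive amount. As $\Phi(x^k)$ is bounded below, $\mathcal K$ is infinite. □

We can now prove the corrected form of [2, Theorem 3.9].

**Theorem 3.6.** *Let Algorithm 2.1, with Rule P or Rule L, generate an infinite sequence satisfying Assumption A.*

*(i) If $\gamma_k\to\infty$, then $\{x^k\}$ has a degenerate or infeasible stationary accumulation point.*

*(ii) If $\{\gamma_k\}$ is bounded and $\{M_k^{-1}\}$ is not, then $\{x^k\}$ has a degenerate accumulation point.*

*(iii) Let $\{\gamma_k\}$ and $\{M_k^{-1}\}$ be bounded. Under Rule L, an accumulation point of $\{z^k\}$ solves (1.2). Under Rule P, the same holds provided $\rho_k^{\max}$ does not tend to infinity.*

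*Proof.* Parts (i) and (ii) are Theorem 3.1 and Lemma 3.3. For (iii), suppose no accumulation point solves (1.2). By Lemmas 3.4 and 3.5, there is $\varepsilon>0$ with $\omega_k\ge\kappa\varepsilon^2$ for all large $k$, and $\mathcal K$ is infinite.

The pairs $(\varphi(x^{k+1}),\theta(x^{k+1}))$, $k\in\mathcal K$, are bounded by Lemma 3.2. The distance from each pair to its nearest predecessor tends to zero, since otherwise a bounded set would contain infinitely many uniformly separated points. Taking $\xi$ in (3.1) to be the stored point of that predecessor gives

$$(1-t_k)\omega_k+t_k\theta(x^k)\to0,\qquad k\in\mathcal K.$$

Hence $t_k\to1$ and $\theta(x^k)\to0$ along $\mathcal K$. The safeguard (2.6) now implies

$$\varphi(x^{k+1})\le r_k-s_0\kappa\varepsilon^2\quad\text{for all large }k\in\mathcal K. \tag{3.3}$$

Since $r_k$ is bounded below, only finitely many resets occur. Under Rule L, this contradicts the fact that $\mathcal K$ is infinite.

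Under Rule P, (2.8) and (3.3) together would cause a reset. So all large $k\in\mathcal K$ satisfy (2.7), at break points $t_k/(1-t_k)\to\infty$. As $P_k$ changes only at iterations in $\mathcal K$, we get $\rho_k^{\max}\to\infty$, contrary to the hypothesis. □

*Remark 3.1.* Just after (3.17), the proof of [2, Lemma 3.6] asserts that $\varphi_\mu^{k+1,N_{k+1}}=\varphi_\mu(x^{k+1})$. This is the update of Rule L. It can fail under Rule P, because a new line need not become the last piece of the PLPF.

## 4. Failure of the printed rule

We combine a two-cycle of Newton's method with a feasible starting point whose large barrier value remains the reference value forever.

Write $x=(u,v)$, take $\mu=3$, and let

$$f(u,v)=F(u)+(3-Y(u))(v-1),\qquad c(u,v)=v-1-V(u).$$

Choose polynomials $F,Y,V$ by Hermite interpolation, with $F''=Y'=Y''=V'=V''=0$ at $u=1,2,3$ and with the following values.

| $u$ | $F(u)-3\ln u$ | $F'(u)$ | $Y(u)$ | $V(u)$ |
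|---|---|---|---|---|
| 1 | 0 | 1 | 1 | 0 |
| 2 | 0 | 2 | −1 | 0 |
| 3 | 100 | 2 | −1 | 0.01 |

Start from $x^0=(3,1.01)$, $\lambda^0=(3/2,3)$, $y^0=0$, $\gamma_0=10$ and $\pi_0=1/2$. Take $\tau\ge2/3$, $\varrho\ge2$, $\nu\le1/2$, $\kappa\le1$ and $\delta^{\min}=2$. The other parameters may have any admissible values.

**Theorem 4.1.** *On this problem, Algorithm 2.1 with Rule P generates an infinite sequence satisfying Assumption A, with $\gamma_k$ constant and $\{M_k^{-1}\}$ bounded. No accumulation point solves (1.2). Thus [2, Theorem 3.9(iii)] is false as printed.*

*Proof.* We first follow the full steps $z^{k+1}=(x+d,\lambda[d],w)$ with the exact Hessian and $\gamma=10$, for whichever direction is selected. Then we check that the algorithm takes these steps.

*The full steps.* For $u\in\{1,2,3\}$ we have $H=0$, $A=(0,1)^\top$ and $W=\operatorname{diag}(\lambda_1/u,\lambda_2/v)$. Let $y'=0$ if $\bar d$ is selected, and $y'=y$ otherwise. Then (2.2) gives

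$$d_1=\frac{3-uF'(u)}{\lambda_1},\qquad W_{22}d_2+w=Y(u)+\frac3v-3,\qquad c+d_2=\delta(w-y'), \tag{4.1}$$

and $\lambda[d]_1=F'(u)$. So $(u,\lambda_1)$ runs through

$$(3,\tfrac32),\ (1,2),\ (2,1),\ (1,2),\ (2,1),\ \dots.$$

We claim that for $k\ge1$,

$$0<|c|=|v-1|\le0.01,\qquad2\le\lambda_2\le4,\qquad|y+Y(u)|\le0.1. \tag{4.2}$$

At $k=0$ we have $c=d_2=0$, $\lambda[d]_2=3/1.01$ and $w=3/1.01-4$. So (4.2) holds at $k=1$. Given (4.2), we have $W_{22}<4.1$, $\delta\le0.001$ and $1\le|Y(u)-y'|\le2.1$. By (4.1),

$$(1+\delta W_{22})(w-Y(u))=(3/v-3)+W_{22}c-\delta W_{22}(Y(u)-y').$$

Thus $|w-Y(u)|\le0.031+0.041+0.009<0.1$, and $0.9\le|w-y'|\le2.2$. The last equation in (4.1) gives

$$0<\theta(x^{k+1})\le\theta(x^k)/4. \tag{4.3}$$

Also $|d_2|\le0.0125$, so $\lambda[d]_2=(3-\lambda_2d_2)/v\in[2.9,3.1]$. Since $Y(u)$ changes sign at each step, (4.2) follows by induction.

*The algorithm takes them.* We have $W\succeq I/2$, so $H$ is never modified. The matrices $M$ are bounded and $|\det M|=W_{11}(1+\delta W_{22})\ge1/2$, so their inverses are bounded. Since $\|\bar d\|\ge1>\pi_0$, the penalty parameter never changes. Our parameters give $\bar\alpha=\alpha_y=1$, and (2.11) applies.

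It remains to check the PLPF test, which we do by induction. Write $\varphi_k=\varphi(x^k)$ and $\theta_k=\theta(x^k)$. We have $\omega_k\le4$, $99\le\varphi_0\le101$, and $|\varphi_k|\le1$ for $k\ge1$. Only $x^0$ is feasible, so $r_k=\varphi_0$ and (2.6) holds. At $k=0$, (2.7) holds with $\rho=0$.

For $k\ge1$, the last piece of $P_k$ is the constant $\varphi_0$. At $\rho=\rho_k^{\max}$ we therefore have $P_k(\rho)=\varphi_0=\varphi_j+\rho\theta_j$ for some $1\le j\le k$. Hence $\rho\theta_k\le\rho\theta_j\le102$, and (4.3) gives

$$\varphi_{k+1}+\rho\theta_{k+1}+\sigma(\omega_k+\rho\theta_k)\le1+\tfrac{102}4+\tfrac{4+102}2<99\le P_k(\rho).$$

So the first trial point is always accepted and stored.

*No convergence.* For all $k\ge1$, $u\lambda_1=2$, whereas (1.2) requires $u\lambda_1=3$. □

The stopping tests of Remark 2.1 never fire here if $\epsilon_\mu<1$. The failure also goes beyond the multipliers. The primal accumulation points $(1,1)$ and $(2,1)$ are feasible, with $\nabla c=(0,1)^\top$, and $\partial\varphi/\partial u$ equals $-2$ and $1/2$ there. Neither point is degenerate or stationary for the barrier problem.

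## 5. Fast local convergence

Let $z^*$ satisfy $\mathcal R_0(z^*)=0$ and $x^*,\lambda^*\ge0$. Let $B$ be the matrix whose columns are those of $\nabla c(x^*)$ and the unit vectors $e_i$ with $x_i^*=0$.

**Assumption B.** *The Hessians of $f$ and the $c_i$ are Lipschitz near $x^*$. The matrix $B$ has full column rank, and $x^*+\lambda^*>0$. For some $\bar\nu>\nu$, we have $h^\top\nabla_{xx}^2\mathcal L(z^*)h\ge\bar\nu\|h\|^2$ on $\ker B^\top$.*

These are the hypotheses of [2], where $\nu<\bar\nu$ is imposed just before (5.4). We use two classical facts.

- Under Assumption B, the Jacobian $\mathcal R_0'(z^*)$ is nonsingular. For small $\mu>0$, (1.2) has a unique solution $z(\mu)$ near $z^*$. It satisfies $x(\mu),\lambda(\mu)>0$, and $z(\mu)\to z^*$ as $\mu\to0$ [4, 6].
- If a symmetric matrix $Q$ is positive definite on $\ker B^\top$, then $Q+TBB^\top\succ0$ for all large $T$ [3].

The following is [2, Theorem 5.5], with its quantifiers written out.

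**Theorem 5.1.** *Let Assumption B hold, and fix $\gamma>0$ and all parameters except $\mu$. There are $\varepsilon,C>0$ such that the following holds for $0<\mu\le\varepsilon$ and either rule. If an infinite run has $\gamma_k=\gamma$ for $k\ge k_0$ and accumulates at $z(\mu)$, then for $k\ge k_0$,*

$$\|z^k-z(\mu)\|\le\varepsilon\mu\quad\Longrightarrow\quad\|z^{k+1}-z(\mu)\|\le C\|z^k-z(\mu)\|^2.$$

*Proof.* Let $z=z^k$ and $E=\|z-z(\mu)\|\le\varepsilon\mu$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in $\mu$ and $z$.

*Scaling.* The numbers $x_i(\mu)$ and $\lambda_i(\mu)$ are bounded and have product $\mu$. Each is therefore at least a fixed multiple of $\mu$, and

$$\text{a change of size $O(E)$ multiplies it by $1+o(1)$.} \tag{5.1}$$

Apply the second fact to $Q=\nabla^2_{xx}\mathcal L(z^*)-\nu I$. For small $\varepsilon$, we have $\lambda_i/x_i\ge2T$ whenever $x_i^*=0$. By continuity, the exact Hessian then gives

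$$W+TAA^\top\succeq G:=\nu I+\tfrac12X^{-1}\Lambda. \tag{5.2}$$

Since $\delta=O(E)$, (2.1) holds without modification. Also $\|W\|,\|G\|=O(1/\mu)$.

*Newton estimates.* The point $\tilde z=(x+\tilde d,\lambda[\tilde d],\tilde w)$ solves $J(\tilde z-z)=-\mathcal R_\mu(z)$, where $J$ is $\mathcal R_\mu'(z)$ with $-\delta I$ as its last diagonal block. This matrix is close to $\mathcal R_0'(z^*)$, so $\|J^{-1}\|=O(1)$. Taylor's theorem gives $\mathcal R_\mu(z)=J(z-z(\mu))+O(E^2)$, whence

$$\tilde z-z(\mu)=O(E^2). \tag{5.3}$$

In particular $\tilde z-z=O(E)$, and (2.4) gives

$$A^\top\tilde d=-c+o(\|c\|). \tag{5.4}$$

The corresponding system for $\bar d$ differs by $\delta y$ in the last block of its right side. Hence $(\bar d-\tilde d,\bar w-\tilde w)=O(\|c\|)=O(\|\tilde d\|)$, and the first two conditions in (2.3) hold.

Along a subsequence converging to $z(\mu)$, these estimates give $\bar d\to0$ and $\bar w\to y(\mu)$. The first two conditions in (2.10) eventually hold there, so the third fails. Thus $\|y(\mu)\|\le\gamma/\eta$.

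*Descent.* Put $a=\tilde d^\top W\tilde d$, $b=\gamma\|c\|$ and $q=\tilde d^\top\bar H\tilde d$. From (5.4) and $g=-W\tilde d-A\tilde w$,

$$q=a+b+o(b),\qquad\Phi_\gamma'(x;\tilde d)=-a-b+y^\top c+o(b). \tag{5.5}$$

Both formulas also hold when $c=0$. Since $\|A^\top\tilde d\|^2=o(b)$, (5.2) gives $q\ge\tilde d^\top G\tilde d+(1-o(1))b$. Thus $b$, $\|\tilde d\|^2$ and $\tilde d^\top G\tilde d$ are all $O(q)$. Using $|y^\top c|\le(1/\eta+o(1))b$, we obtain

$$\Phi_\gamma'(x;\tilde d)\le-(1-1/\eta-o(1))q\le-\zeta q.$$

So $(d,w)=(\tilde d,\tilde w)$ and $D\le-\zeta q$.

*The corrected step.* By (5.1), $\bar\alpha=1$. Put $h=\hat d-d$. The system for $\hat d$ again has matrix $J$, and by (2.9) its right side differs by $O(\|d\|^2)$. So $(h,\hat w-w)=O(\|d\|^2)$ and $\hat\alpha=1$. Moreover,

$$c(x+\hat d)=c(x+d)+A^\top h+O(\|d\|^3)=\delta(\hat w-y)+O(\|d\|^3)=o(q). \tag{5.6}$$

Consider the Lagrangian $\ell(\cdot)=\varphi(\cdot)+w^\top c(\cdot)$, for which $\nabla\ell(x)=-Wd$. At any point $\xi$ of $[x,x+\hat d]$, (5.1) gives $\mu/\xi_i^2=(1+o(1))\lambda_i/x_i$. Hence $\pm(\nabla^2\ell(\xi)-W)\preceq o(1)G$. Both $h^\top Wh$ and $h^\top Gh$ are $O(\|d\|^4/\mu)=o(q)$, so $\hat d^\top G\hat d=O(q)$. Taylor's theorem now gives

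$$\ell(x+\hat d)-\ell(x)=-d^\top W\hat d+\tfrac12\hat d^\top W\hat d+o(q)=-\tfrac12a+\tfrac12h^\top Wh+o(q)=-\tfrac12a+o(q).$$

With (5.5) and (5.6), this yields

$$\Phi_\gamma(x+\hat d)-\Phi_\gamma(x)=-\tfrac12a+y^\top c-b+o(q)=\tfrac12D+\tfrac12(y^\top c-b)+o(q)\le\sigma D.$$

The inequality uses $y^\top c\le b$, $D\le-\zeta q$ and $\sigma<\frac12$.

Thus $x+\hat d$ passes the Armijo test, and $x^{k+1}$ is either $x+d$ or $x+\hat d$. By (5.1), (2.11) and Step 3, $\lambda^{k+1}=\lambda[d]$ and $y^{k+1}=w$. So $z^{k+1}=\tilde z+O(E^2)$, and (5.3) completes the proof. □

## 6. Conclusion

The global analysis of the line search reduces to the two inequalities (3.1) and (3.2). Under Assumption A, all three conclusions of [2, Theorem 3.9] hold when the safeguard refers to the latest stored point. With the printed safeguard, the third conclusion can fail, but only if the largest break point tends to infinity. The local quadratic convergence theorem holds for both rules. We have not revisited the results of [2] on the outer iteration, in which $\mu$ is decreased.
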